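# Second-Order Optimality Conditions in Set-Valued Optimization with Cones of Finite Defect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the second-order Dubovitskii–Milyutin condition and the multiplier rule of Khan and Tammer to nonsolid ordering cones and set-valued equality constraints, without metric subregularity. Each cone must have nonempty interior in a subspace of finite codimension, called its defect. The epigraphical maps are assumed to have the Aubin property. A map whose cone has defect $m_i\ge1$ must also have a closed graph and uniformly linearly locally $(m_i-1)$-connected values. The constraint set must be linearly locally $(m-1)$-connected, where $m$ is the total defect. For solid cones these additional requirements are void. Derivatives are taken along a common scale, so that no derivability is needed, and Fritz John multipliers are obtained for every convex part of the linearized problem. For each constraint cone of finite positive defect, neither degree of connectivity can be lowered. For each constraint cone of infinite defect in a separable Banach space, the rule fails for some linear problem. In a finite-dimensional decision space, closedness and connectivity assumptions can replace the Aubin property.

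**Keywords.** Set-valued optimization, second-order asymptotic derivatives, Dubovitskii–Milyutin approach, nonsolid cones, equality constraints, linear local connectivity, Aubin property.

**Mathematics Subject Classification:** 90C29, 90C46, 49J53, 54C65.

## 1 Introduction

Let $X,Y,Z_1,\dots,Z_p$ be real normed spaces, let $Q_0\subset X$, and let $C\subset Y$ and $D_i\subset Z_i$ be closed convex cones. Given set-valued maps $F:X\rightrightarrows Y$ and $G_i:X\rightrightarrows Z_i$, we consider the problem

$$(P)\qquad \text{minimize } F(x)\quad\text{subject to}\quad x\in Q_1:=\{x\in Q_0\mid G_i(x)\cap -D_i\neq\emptyset,\ i=1,\dots,p\}.$$

The choice $D_i=\{0\}$ gives the equality constraint $0\in G_i(x)$.

Optimality conditions for $(P)$ in terms of graphical derivatives go back to Corley [6]. Second-order conditions were given by Jahn, Khan and Zeilinger [15], and a first-order version of the Dubovitskii–Milyutin method [7] by Isac and Khan [14]. Khan and Tammer [16] combined this method with Penot's asymptotic second-order cones [21]. They consider one constraint and assume that both cones are solid, and that both epigraphs are asymptotically derivable and have the Aubin property. They prove that, at a local weak minimizer,

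$$D^2F_+[IT(-C,\bar v)]^-\cap D^2G_1[\widetilde{IT}^2(-D_1,\bar z_1,\bar w_1)]^-\cap\widetilde T^2(Q_0,\bar x,\bar u)=\emptyset \tag{1}$$

(see [16, Theorems 4.1 and 4.4]; the notation is recalled below), and they deduce a multiplier rule. Their concluding section proposes two extensions: equality constraints and nonsolid constraint cones.

The difficulty in both is that an approximate solution of the constraints need not be close to an exact one. The usual remedy is to assume metric subregularity. This is done in the calculus of Durea and Strugariu [8] and, for $C^2$ data with an arbitrary closed constraint set, in the multiplier rules of Gfrerer, Ye and Zhou [9] and of Ouyang, Ye and Zhang [20]. For set-valued problems, Khanh and Tung [17] treat mixed constraints and obtain their stronger conditions under second-order constraint qualifications; see also Tung [23]. Nonsolid cones have been handled with larger derivative objects, namely coderivatives [2, 24] and radial derivatives [1].

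A different remedy is Brouwer's fixed point theorem. It underlies Halkin's first-order multiplier rule [10] and Boltyanskii's method of tents [3]; related pointwise results are found in [5, 13]. This approach needs continuous parametrizations of the data, which the derivative of a set-valued map does not provide.

In this work we determine how much connectivity of the data makes the second approach work for $(P)$. The answer depends on the defects $m_i$ of the cones, that is, on the codimensions of the subspaces in which they are solid. Suppose that the defects are finite, that the Aubin property holds, and that the epigraphs belonging to nonsolid cones are closed. We prove a primal condition and a multiplier rule when the values of the $i$th epigraphical map are uniformly linearly locally $(m_i-1)$-connected and $Q_0$ is linearly locally $(\sum m_i-1)$-connected. When all defects vanish, we recover (1). The connectivity requirements hold for convex sets, and also for complementarity sets and other Lipschitz retracts. We then show that both degrees are best possible, and that in separable Banach spaces the finiteness of the defect is necessary.

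To our knowledge, neither the second-order rule under these hypotheses nor the thresholds have appeared before. The rule applies to problems in which directional subregularity and derivability both fail (Example 5.1). It does not supersede the results based on subregularity or coderivatives, since those require no connectivity.

The paper has seven sections. Section 2 fixes the notation. Section 3 contains the solution concept, the hypotheses and three topological lemmas. The primal conditions are proved in Section 4 and the multiplier rules in Section 5, including one without the Aubin property when $\dim X<\infty$. Section 6 proves sharpness, and Section 7 contains some final comments.

## 2 Preliminaries

In a normed space $W$ we write $B$ for the closed unit ball, $B(c,\rho)=c+\rho B$, and $d(\cdot,S)$ for the distance to $S$. Products carry the maximum norm. The positive dual of a cone $K$ is $K^*$, and $\Delta^k$ is the standard $k$-simplex. For a set-valued map $\Phi$ we put $\Phi[S]^-=\{x\mid\Phi(x)\cap S\ne\emptyset\}$. We also write $F_+=F+C$.

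**Definition 2.1.** A *scale* is a sequence $\sigma=((r_n,s_n))$ of pairs of positive numbers with $r_n\to0$ and $s_n/r_n\to0$. It is *asymptotic* if $r_n^2/s_n\to0$, and *parabolic* if $s_n=r_n^2/2$. For $S\subset W$ and $\bar z,w\in W$ we set

$$K_\sigma(S,\bar z,w)=\{z\in W\mid d(\bar z+r_nw+s_nz,S)/s_n\to0\}.$$

The derivative $D_\sigma\Phi$ of a set-valued map $\Phi$ at $(\bar x,\bar z)$ in the direction $(\bar u,\bar w)$ is the map with graph $K_\sigma(\operatorname{gph}\Phi,(\bar x,\bar z),(\bar u,\bar w))$.

**Remark 2.1.** The sets $K_\sigma$ are closed. The second-order asymptotic tangent and adjacent cones of [16] are

$$\widetilde T^2(S,\bar z,w)=\bigcup_\sigma K_\sigma(S,\bar z,w),\qquad \widetilde K^2(S,\bar z,w)=\bigcap_\sigma K_\sigma(S,\bar z,w), \tag{2}$$

where $\sigma$ runs through the asymptotic scales. The set $S$ is *asymptotically derivable* if these cones coincide, that is, if $K_\sigma$ is the same for all asymptotic scales. The asymptotic derivative $D^2\Phi$ is defined as above, with $\widetilde T^2$ in place of $K_\sigma$. With $T$ denoting the contingent cone, the interior cones in (1) are the open sets

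$$IT(S,\bar z)=W\setminus T(W\setminus S,\bar z),\qquad \widetilde{IT}^2(S,\bar z,w)=W\setminus\widetilde T^2(W\setminus S,\bar z,w).$$

**Definition 2.2.** Let $K\subset W$ be a closed convex cone, and let $\operatorname{ri}K$ be its interior in the subspace $K-K$. The *defect* of $K$ is the codimension of $K-K$ if $\operatorname{ri}K\ne\emptyset$, and $\infty$ otherwise.

If $\operatorname{ri}K\neq\emptyset$, then $L=K-K$ is closed. Indeed, choose $e$ with $e+(B\cap L)\subset K$. Since $K$ is closed, $e+z\in K$ for all $z\in\operatorname{cl}L$ with $\|z\|<1$, and so $z\in L$.

Solid cones are those of defect $0$. The cone $\{0\}\subset\mathbb R^m$ has defect $m$, and every closed convex cone in a finite-dimensional space has finite defect. By [4], the cones of finite defect are exactly the compactly epi-Lipschitzian ones.

The next notion is a localized form of a standard condition in quantitative topology (see [22]).

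**Definition 2.3.** Let $k\ge0$, $\lambda\ge1$ and $\delta>0$. A set $A\subset W$ is *linearly locally $(k-1)$-connected*, or $\mathrm{LLC}^{k-1}$, at $\bar a\in W$ with constants $(\lambda,\delta)$ if the following holds. For $1\le j\le k$, $c\in B(\bar a,\delta)$ and $0<\rho\le\delta$, every continuous map $\partial\Delta^j\to A\cap B(c,\rho)$ has a continuous extension $\Delta^j\to A\cap B(c,\lambda\rho)$.

Every set is $\mathrm{LLC}^{-1}$. The property $\mathrm{LLC}^0$ says that nearby points of $A$ can be joined in $A$ by a path whose diameter is comparable to their distance.

## 3 The Optimality Notion and Auxiliary Results

We use the relative minimality of Bao and Mordukhovich [2].

**Definition 3.1.** Let $\operatorname{ri}C\neq\emptyset$. A pair $(\bar x,\bar y)\in\operatorname{gph}F$ with $\bar x\in Q_1$ is a *local relative minimizer* of $(P)$ if $F(Q_1\cap U)\cap(\bar y-\operatorname{ri}C)=\emptyset$ for some neighborhood $U$ of $\bar x$.

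For solid $C$ this is local weak minimality. If $C\ne\{0\}$ is pointed, every local Pareto minimizer is a local relative minimizer.

To treat the objective and the constraints alike, put $Z_0=Y$, $D_0=C$ and

$$\Phi_0(x)=F(x)-\bar y+C,\qquad \Phi_i(x)=G_i(x)+D_i\quad(1\le i\le p).$$

Set $\bar z_0=0$ and fix $\bar z_i\in\Phi_i(\bar x)\cap-D_i$ for $i\ge1$. Let $m_i$ be the defect of $D_i$ and let $L_i=D_i-D_i$. We write $Z$, $D$, $L$ for the products of the $Z_i$, $D_i$, $L_i$ over $i=0,\dots,p$, and put $\bar z=(\bar z_i)$ and $m=m_0+\dots+m_p$. Our hypotheses on the maps are the following.

**(H1)** We have $m<\infty$, and $\operatorname{gph}\Phi_i$ is closed whenever $m_i\ge1$.

**(H2)** There are $\ell\ge0$ and neighborhoods $U$ of $\bar x$ and $V_i$ of $\bar z_i$ such that, for all $i$,
$$\Phi_i(x')\cap V_i\subset\Phi_i(x)+\ell\|x-x'\|B\qquad(x'\in U,\ x\in U\cap Q_0).$$

**(H3)** For each $i$, the sets $\Phi_i(x)$, $x\in U\cap Q_0$, are $\mathrm{LLC}^{m_i-1}$ at $\bar z_i$ with common constants.

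For solid cones only (H2) remains. It follows from the Aubin property of [16] under the convention, implicit in the proofs there, that $Q_0$ lies in the domains of the maps.

**Example 3.1.** (1) Convex sets are $\mathrm{LLC}^{k-1}$ for all $k$, with $\lambda=1$. Thus (H3) holds if the $\Phi_i$ have convex values, even when their graphs are not convex.

(2) Suppose that a continuous map $h$ from a neighborhood of $\bar a$ into $A$ satisfies $\|h(y)-y\|\le\mu\,d(y,A)$. Then $A$ is $\mathrm{LLC}^{k-1}$ at $\bar a$ for all $k$, with $\lambda=1+2\mu$: extend the given map inside $B(c,\rho)$ and compose with $h$. This covers Lipschitz retracts and sets with a continuous local metric projection. By Minty's parametrization, it covers graphs of maximal monotone operators in Hilbert spaces, such as complementarity sets.

(3) Let $g:X\to\mathbb R^q$ be locally Lipschitz, and let $\Lambda\subset\mathbb R^q$ be closed and as in (2) at $g(\bar x)\in\Lambda$. Then the constraint $0\in g(x)-\Lambda$ meets the requirements in (H1)–(H3).

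We now prove three lemmas. Their method, extension over skeleta, is that of the Kuratowski–Dugundji theorem [11] and of Michael's finite-dimensional selection theorem [18]. We give the proofs because we need linear estimates and do not assume completeness.

**Lemma 3.1.** *Let $A$ be $\mathrm{LLC}^{k-1}$ at $\bar a$ with constants $(\lambda,\delta)$, and put $\kappa=(4\lambda)^k$. Let $P$ be a locally finite polyhedron of dimension at most $k$. Let $g:P\to B(\bar a,\delta)$ and $\rho:P\to(0,\delta/\kappa]$ be continuous, with $d(g(\theta),A)<\rho(\theta)$ on $P$. Then there is a continuous $h:P\to A$ with $\|h(\theta)-g(\theta)\|\le\kappa\rho(\theta)$ on $P$.*

*Proof.* Every open cover of a polyhedron is refined by the closed simplices of some subdivision [19, §16]. Writing $\rho_\tau=\min_\tau\rho$, we may therefore assume that $\rho\le2\rho_\tau$ on each simplex $\tau$ and that $\operatorname{diam}g(\tau)\le\rho_\tau$.

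We construct $h$ on the $j$-skeleton with $\|h-g\|\le(4\lambda)^j\rho$. For $j=0$ this is possible by assumption. Suppose that it has been done for $j-1$. Let $\tau$ be a $j$-simplex and fix $\theta_\tau\in\tau$. Then

$$h(\partial\tau)\subset A\cap B\big(g(\theta_\tau),3(4\lambda)^{j-1}\rho_\tau\big),$$

and the radius is at most $\delta$. Extend $h$ to $\tau$ by Definition 2.3. On $\tau$ we obtain $\|h-g\|\le(3\lambda(4\lambda)^{j-1}+1)\rho_\tau\le(4\lambda)^j\rho$. □

The next lemma explains why (H3) involves only the defect of the cone $D_i$, even when $Z_i$ is infinite-dimensional.

**Lemma 3.2.** *Let $K\subset W$ be a closed convex cone of finite defect $q$, and let $A+K\subset A$. Suppose that $A$ is $\mathrm{LLC}^{q-1}$ at $\bar a$ with constants $(\lambda,\delta)$. Then $A$ is $\mathrm{LLC}^{k-1}$ at $\bar a$ for every $k$, with constants depending only on $\lambda$, $\delta$ and $K$.*

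*Proof.* Let $\Pi$ be a bounded linear projection of $W$ onto $K-K$, and choose $e\in K$ with $e+\Pi(B)\subset K$. Put

$$\mu=1+\|e\|+\|\Pi\|,\qquad\kappa=(4\lambda)^q,\qquad\delta'=\delta/(6\kappa\mu).$$

Let $c\in B(\bar a,\delta')$, $0<\rho\le\delta'$ and $j\geq1$, and let $g:\partial\Delta^j\to A\cap B(c,\rho)$ be continuous. Define

$$g_1=g+\rho e-\Pi(g-c).$$

Then $g_1-g$ takes values in $K$, so the linear homotopy from $g$ to $g_1$ stays in $A\cap B(c,\mu\rho)$. The compact set $S=g_1(\partial\Delta^j)\subset A$ lies in the $q$-dimensional affine space $H=c+\rho e+\ker\Pi$.

Let $O=\{y\in H\mid\|y-c\|<2\mu\rho\}$. The set $O\setminus S$ is open in $H$, so it is empty or a locally finite polyhedron of dimension $q$. Apply Lemma 3.1 to its inclusion into $W$ and to the function $2d(\cdot,S)\le6\mu\rho$. We obtain a continuous $h:O\setminus S\to A$ with $\|h(y)-y\|\le2\kappa\,d(y,S)$. By this estimate, $h$ extends continuously to $O$ by the identity on $S$.

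Since $O$ is convex, $g_1$ has a continuous extension $\bar g_1:\Delta^j\to O$. The map $h\circ\bar g_1$ extends $g_1$ and takes values in $A\cap B(c,8\kappa\mu\rho)$. Attaching the homotopy on a collar of $\partial\Delta^j$ gives an extension of $g$ into the same set. Hence the constants $(8\kappa\mu,\delta')$ work. □

**Lemma 3.3.** *Let all values of $\Psi:\Delta^k\rightrightarrows W$ be $\mathrm{LLC}^{k-1}$ at $0$ with constants $(\lambda,R)$, and put $\kappa=(4\lambda)^k$. Assume that for each $\gamma>0$ there is $\gamma'>0$ such that*

$$\Psi(\theta)\cap RB\subset\Psi(\theta')+\gamma B\quad\text{whenever }|\theta-\theta'|\le\gamma'. \tag{3}$$

*Let $0<\rho\le R/(4\kappa)$, and let $\eta:\Delta^k\to\frac R2B$ be continuous with $d(\eta(\theta),\Psi(\theta))<\rho$ for all $\theta$. Then for every $\varepsilon>0$ there is a continuous $h:\Delta^k\to W$ with $\|h(\theta)-\eta(\theta)\|\le\kappa\rho$ and $d(h(\theta),\Psi(\theta))\le\varepsilon$ for all $\theta$.*

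*Proof.* Put $\beta_0=0$ and $\beta_j=\kappa(\beta_{j-1}+2)+1$. Choose $\gamma>0$ with $\beta_k\gamma<\min\{\varepsilon,\rho\}$. Triangulate $\Delta^k$ into simplices $\tau$ of diameter at most $\gamma'$ with $\operatorname{diam}\eta(\tau)\le\rho$. For $\theta,\theta'$ in one simplex, (3) gives

$$d(y,\Psi(\theta'))\le d(y,\Psi(\theta))+\gamma\quad\text{if }\|y\|\le 3R/4\text{ and }d(y,\Psi(\theta))<R/4. \tag{4}$$

We construct $h$ on the $j$-skeleton so that

$$\|h(\theta)-\eta(\theta)\|\le(4\lambda)^j\rho,\qquad d(h(\theta),\Psi(\theta))\le\beta_j\gamma. \tag{5}$$

Note that the first inequality implies $\|h\|\le3R/4$. On the vertices, (5) can be achieved by assumption.

Suppose that (5) holds for $j-1$. Let $\tau$ be a $j$-simplex, fix $\theta_\tau\in\tau$, and put $A=\Psi(\theta_\tau)$. By (4), $d(h,A)<(\beta_{j-1}+2)\gamma$ on $\partial\tau$. Lemma 3.1 yields a continuous $g:\partial\tau\to A$ with $\|g-h\|\le(\beta_j-1)\gamma<\rho$. Both $g(\partial\tau)$ and $h(\partial\tau)$ lie in $B(\eta(\theta_\tau),3(4\lambda)^{j-1}\rho)$.

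On a collar of $\partial\tau$, define $h$ by the linear homotopy from $h|_{\partial\tau}$ to $g$. On the rest of $\tau$, use an extension of $g$ into $A$ given by Definition 2.3. Then $h(\tau)\subset B(\eta(\theta_\tau),3\lambda(4\lambda)^{j-1}\rho)$, which gives the first inequality in (5). Moreover $d(h,A)\le(\beta_j-1)\gamma$ on $\tau$, and (4) gives the second. □

## 4 Necessary Conditions by the Dubovitskii–Milyutin Approach

Fix directions $\bar u\in X$ and $\bar w=(\bar w_0,\dots,\bar w_p)$ with $\bar w_i\in T(-D_i,\bar z_i)$. In particular, $\bar v:=\bar w_0\in-C$. All derivatives of $\Phi_i$ are taken at $(\bar x,\bar z_i)$ in the direction $(\bar u,\bar w_i)$. For a scale $\sigma$ define

$$\mathcal L_\sigma=\{(x,z)\in X\times Z\mid x\in K_\sigma(Q_0,\bar x,\bar u),\ z_i\in D_\sigma\Phi_i(x)\text{ for }i=0,\dots,p\},$$

$$N_{\sigma,i}=K_\sigma(-D_i,\bar z_i,\bar w_i),\qquad I_{\sigma,i}=N_{\sigma,i}-\operatorname{ri}D_i .$$

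Let $N_\sigma$ and $I_\sigma$ be the corresponding products. When $m<\infty$, we fix a continuous linear surjection $\pi:Z\to\mathbb R^m$ with kernel $L$.

**Lemma 4.1.** *Let $m<\infty$ and $\Gamma=\prod_i(-D_i+\mathbb R\bar z_i+\mathbb R\bar w_i)$. Then $N_\sigma$ is a convex subset of $L$, $N_\sigma+\Gamma\subset N_\sigma$, and $N_{\sigma,0}=T(-C,\bar v)$.*

*Proof.* Convexity follows from that of $D$. The last assertion follows from $d(r_n\bar v+s_ny,-C)/s_n=d(\bar v+t_ny,-C)/t_n$, where $t_n=s_n/r_n$.

For the rest we work in one component and omit its index. Let $\bar z+r_n\bar w+s_nd_n\in-D$ with $d_n\to d$. Since $\bar z,\bar w\in L$, we have $d_n,d\in L$. Subtracting elements of $s_nD$ and multiplying by $1+\alpha s_n$, where $\alpha\in\mathbb R$, shows that $d-D+\mathbb R\bar z\subset N_\sigma$. Since $N_\sigma$ is closed and $\bar w\in\operatorname{cl}(-D+\mathbb R\bar z)$, also $d+\mathbb R_+\bar w\subset N_\sigma$. Finally, for $\alpha>0$ and large $n$, convexity gives

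$$\bar z+(1-\alpha s_n/r_n)(r_n\bar w+s_nd_n)\in-D .$$

Hence $d-\alpha\bar w\in N_\sigma$. □

Following [12], a continuous map $g:\Delta^k\to\mathbb R^m$ has a *stable zero* if all continuous maps that are uniformly close enough to $g$ have a zero. This is automatic for $m=0$. It also holds if $k=m$ and $g$ is an affine bijection onto a simplex containing a ball $\varepsilon B$. Indeed, if $\|h-g\|\le\varepsilon$, then $y\mapsto y-h(g^{-1}y)$ has a fixed point in $\varepsilon B$ by Brouwer's theorem.

**Definition 4.1.** A *descent $k$-cell* for the scale $\sigma$ is a continuous map $(\xi,\zeta):\Delta^k\to\mathcal L_\sigma$ such that $\pi\zeta$ has a stable zero, and $\zeta(\theta)\in I_\sigma$ whenever $\pi\zeta(\theta)=0$.

For $m=0$, a descent $0$-cell is just a point of $\mathcal L_\sigma\cap(X\times I_\sigma)$. Our main result requires no convexity of the derivatives.

**Theorem 4.1.** *Let $(\bar x,\bar y)$ be a local relative minimizer of $(P)$, and let (H1)–(H3) hold. Let $k\ge0$, and let $Q_0$ be $\mathrm{LLC}^{k-1}$ at $\bar x$. Then no scale admits a descent $k$-cell.*

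*Proof.* Suppose that $(\xi,\zeta)$ is a descent $k$-cell for $\sigma=((r_n,s_n))$. Put $a_n=\bar x+r_n\bar u$, $b_n=\bar z+r_n\bar w$ and

$$Q^n=\frac{Q_0-a_n}{s_n},\qquad\Phi_i^n(x)=\frac{\Phi_i(a_n+s_nx)-b_{n,i}}{s_n}.$$

Choose $R>0$ with $\|\xi\|,\|\zeta\|\le R/2$ on $\Delta^k$.

Since $\Phi_i(x)+D_i\subset\Phi_i(x)$, (H3) and Lemma 3.2 show that the sets $\Phi_i(x)$, $x\in U\cap Q_0$, are $\mathrm{LLC}^{k-1}$ at $\bar z_i$ with common constants. Hence there is $\lambda\geq1$ such that, for large $n$, the sets $Q^n$ and $\Phi_i^n(x)$, $x\in Q^n\cap RB$, are $\mathrm{LLC}^{k-1}$ at $0$ with constants $(\lambda,R)$. Put $\kappa=(4\lambda)^k$. By (H2), for large $n$ we also have

$$\Phi_i^n(x')\cap RB\subset\Phi_i^n(x)+\ell\|x-x'\|B\qquad(x'\in RB,\ x\in Q^n\cap RB). \tag{6}$$

*Step 1: moving the cell into $Q^n$.* The functions

$$\theta\mapsto d(\xi(\theta),Q^n),\qquad\theta\mapsto d\big((\xi(\theta),\zeta_i(\theta)),\operatorname{gph}\Phi_i^n\big)$$

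are equicontinuous on $\Delta^k$ and tend to $0$ pointwise. They therefore converge uniformly, so they are all smaller than some $\varepsilon_n\to0$. For large $n$, Lemma 3.1 gives a continuous $\xi_n:\Delta^k\to Q^n\cap RB$ with $\|\xi_n-\xi\|\le\kappa\varepsilon_n$.

*Step 2: approximate selections.* Put $\Psi_i^n(\theta)=\Phi_i^n(\xi_n(\theta))$. Choose a point of $\operatorname{gph}\Phi_i^n$ at distance less than $\varepsilon_n$ from $(\xi(\theta),\zeta_i(\theta))$ and apply (6). This gives

$$d(\zeta_i(\theta),\Psi_i^n(\theta))<\rho_n:=(1+\ell+\ell\kappa)\varepsilon_n\qquad(\theta\in\Delta^k). \tag{7}$$

By (6) and the uniform continuity of $\xi_n$, each $\Psi_i^n$ satisfies (3). For large $n$ and all $j\ge1$, Lemma 3.3 thus yields continuous maps $\zeta^{n,j}:\Delta^k\to Z$ with

$$\|\zeta^{n,j}-\zeta\|\le\kappa\rho_n,\qquad d(\zeta_i^{n,j}(\theta),\Psi_i^n(\theta))\le1/j. \tag{8}$$

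*Step 3: zeros.* By stability, for large $n$ and all $j$ there is $\theta_{n,j}$ with $z^{n,j}:=\zeta^{n,j}(\theta_{n,j})\in L$. For each $n$, pass to a subsequence in $j$ along which $\theta_{n,j}\to\theta_n$. Then pass to a subsequence in $n$ along which $\theta_n\to\theta_*$. With $\hat z=\zeta(\theta_*)$ we have

$$\limsup_{j}\|z^{n,j}-\hat z\|\le\kappa\rho_n+\|\zeta(\theta_n)-\hat z\|\to0\qquad(n\to\infty). \tag{9}$$

Hence $\hat z\in L$, and therefore $\hat z\in I_\sigma$.

Write $\hat z=d-2e$ with $d\in N_\sigma$ and $e\in\operatorname{ri}D$. Choose $\alpha>0$ with $e+(2\alpha B\cap L)\subset D$, and choose $d_n\to d$ with $b_n+s_nd_n\in-D$. Then $d_n\in L$. Let $n$ be so large that $\|d_n-d\|\le\alpha$. For $z_i\in L_i\cap B(\hat z_i,\alpha)$ we get

$$d_{n,i}-z_i-e_i=e_i+(d_{n,i}-d_i)+(\hat z_i-z_i)\in D_i .$$

Multiplying by $s_n$ and adding $-(b_{n,i}+s_nd_{n,i})\in D_i$, we obtain

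$$-s_ne_i\in b_{n,i}+s_nz_i+D_i\qquad\text{for all }z_i\in L_i\cap B(\hat z_i,\alpha). \tag{10}$$

*Step 4: exact feasibility.* Fix a large $n$ and put $x_n=a_n+s_n\xi_n(\theta_n)\in Q_0$. We claim that $-s_ne_i\in\Phi_i(x_n)$ for every $i$.

If $m_i=0$, then $L_i=Z_i$. By (7) there is $z_i\in\Psi_i^n(\theta_n)\cap B(\hat z_i,\alpha)$, and (10) proves the claim.

If $m_i\ge1$, then (9) allows us to take $z_i=z_i^{n,j}$ in (10) for large $j$. The values of $\Phi_i$ are stable under addition of $D_i$, so (8) gives

$$d\big(-s_ne_i,\ \Phi_i(a_n+s_n\xi_n(\theta_{n,j}))\big)\le s_n/j .$$

Letting $j\to\infty$ and using the closedness of $\operatorname{gph}\Phi_i$ proves the claim.

The claim for $i\ge1$ shows that $x_n\in Q_1$. For $i=0$ it shows that $F(x_n)$ meets $\bar y-s_ne_0-C\subset\bar y-\operatorname{ri}C$. Since $x_n\to\bar x$, this contradicts local relative minimality. □

We next apply the theorem to convex parts of the linearized problem.

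**Definition 4.2.** A pair of nonempty convex sets $\mathcal M\subset X\times Z$ and $\mathcal N\subset Z$ is *admissible* if, for any $m+1$ points of $\mathcal M$ and any $d\in\mathcal N$, there is a scale $\sigma$ such that $d\in N_\sigma$ and the convex hull of these points lies in $\mathcal L_\sigma$. We write $\mathcal M_Z$ for the projection of $\mathcal M$ onto $Z$.

The basic example is a pair of nonempty convex subsets of $\mathcal L_\sigma$ and $N_\sigma$ for one fixed scale.

**Theorem 4.2.** *Let $(\bar x,\bar y)$ be a local relative minimizer of $(P)$, let (H1)–(H3) hold, and let $Q_0$ be $\mathrm{LLC}^{m-1}$ at $\bar x$. If $(\mathcal M,\mathcal N)$ is admissible and*

$$0\in\operatorname{int}\pi(\mathcal M_Z), \tag{11}$$

*then $\mathcal M_Z\cap(\mathcal N-\operatorname{ri}D)=\emptyset$.*

*Proof.* The set $\mathcal O=\mathcal N-\operatorname{ri}D$ is an open subset of $L$. Suppose that $(x^0,z^0)\in\mathcal M$ and $z^0\in\mathcal O$. By (11), there is an affine map $(\xi',\zeta'):\Delta^m\to\mathcal M$ such that $\pi\zeta'$ is a bijection onto a simplex with $0$ in its interior. Let $\theta_*$ be the zero of $\pi\zeta'$, and for $t\in(0,1)$ put

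$$(\xi,\zeta)=(1-t)(x^0,z^0)+t(\xi',\zeta').$$

Then $\pi\zeta=t\pi\zeta'$ has a stable zero and vanishes only at $\theta_*$. For small $t$ we have $\zeta(\theta_*)\in\mathcal O$, say $\zeta(\theta_*)\in d-\operatorname{ri}D$ with $d\in\mathcal N$. Apply Definition 4.2 to $d$ and the images of the vertices of $\Delta^m$. For the resulting scale, $(\xi,\zeta)$ is a descent $m$-cell, contrary to Theorem 4.1. □

**Corollary 4.1.** *Let $(\bar x,\bar y)$, the maps and $Q_0$ be as in Theorem 4.2, and let $\sigma$ be a scale. Suppose that $m=0$, or that $\mathcal M=\mathcal L_\sigma$ is convex and satisfies (11). Then*

$$\bigcap_{i=0}^pD_\sigma\Phi_i[I_{\sigma,i}]^-\cap K_\sigma(Q_0,\bar x,\bar u)=\emptyset. \tag{12}$$

*Proof.* A point of the intersection gives a point of $\mathcal L_\sigma\cap(X\times I_\sigma)$. This contradicts Theorem 4.1 with $k=0$ in the first case, and Theorem 4.2 in the second. □

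**Remark 4.1.** The case $m=0$ contains (1). Indeed, by (2), a point of the intersection in (1) lies in $K_\sigma(Q_0,\bar x,\bar u)$ for some asymptotic scale $\sigma$. Derivability gives $D^2\Phi_i=D_\sigma\Phi_i$. The two interior cones in (1) are open subsets of $N_{\sigma,0}$ and $N_{\sigma,1}$, so they lie in $I_{\sigma,0}$ and $I_{\sigma,1}$. This contradicts (12).

Theorem 4.1 of [16] follows in the same way, with $p=0$ and $Q_1$ in place of $Q_0$, because

$$\widetilde{IT}^2(G_1[-D_1]^-,\bar x,\bar u)\cap\widetilde T^2(Q_0,\bar x,\bar u)\subset\widetilde T^2(Q_1,\bar x,\bar u).$$

For $m=0$, the use of a common scale is a simple refinement of the argument in [16]. The substance of our Theorem 4.1 is the case $m\ge1$.

## 5 Lagrange Multiplier Rules

The multiplier rule needs neither (11) nor any other constraint qualification.

**Theorem 5.1.** *Let $(\bar x,\bar y)$ be a local relative minimizer of $(P)$, let (H1)–(H3) hold, and let $Q_0$ be $\mathrm{LLC}^{m-1}$ at $\bar x$. For every admissible pair $(\mathcal M,\mathcal N)$ there is $z^*=(z_0^*,\dots,z_p^*)\ne0$ such that*

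$$z_i^*\in D_i^*,\qquad\langle z_i^*,\bar z_i\rangle=\langle z_i^*,\bar w_i\rangle=0\qquad(i=0,\dots,p), \tag{13}$$

$$\sum_{i=0}^p\langle z_i^*,z_i\rangle\ge\sup_{d\in\mathcal N}\langle z^*,d\rangle\qquad\text{for all }(x,z)\in\mathcal M. \tag{14}$$

*Proof.* Suppose first that (11) fails. Then $m\ge1$, and some nonzero linear functional $\mu$ on $\mathbb R^m$ is nonnegative on the convex set $\pi(\mathcal M_Z)$. The functional $z^*=\mu\circ\pi$ is nonzero and vanishes on $L$, so it satisfies (13) and (14).

Now suppose that (11) holds. By Lemma 4.1, the pair $(\mathcal M,\mathcal N+\Gamma)$ is admissible. Put $\mathcal O=\mathcal N+\Gamma-\operatorname{ri}D$. Theorem 4.2 shows that the convex set $\mathcal M_Z-\mathcal O$ does not contain $0$.

This set has nonempty interior in $Z$. To see this, take an $m$-simplex $\Sigma\subset\pi(\mathcal M_Z)$ with $0$ in its interior, and an affine map $\iota:\Sigma\to\mathcal M_Z$ with $\pi\iota=\mathrm{id}$. The map $z\mapsto\iota(\pi z)-z$ is continuous from $\pi^{-1}(\Sigma)$ into $L$, and $\mathcal O$ is open in $L$. Hence

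$$\{z\in Z\mid\pi z\in\operatorname{int}\Sigma,\ \iota(\pi z)-z\in\mathcal O\}$$

is open. It contains $\iota(0)-\mathcal O$ and is contained in $\mathcal M_Z-\mathcal O$.

By the separation theorem, some $z^*\ne0$ is nonnegative on $\mathcal M_Z-\mathcal O$. Since $0\in\operatorname{cl}\operatorname{ri}D$, we obtain

$$\langle z^*,z\rangle\ge\langle z^*,d+g\rangle\qquad(z\in\mathcal M_Z,\ d\in\mathcal N,\ g\in\Gamma).$$

Taking $g=0$ gives (14). As $\Gamma$ is a cone, we also get $z^*\le0$ on $\Gamma$, which is (13). □

For a parabolic scale and $\mathcal N=N_\sigma$, the right-hand side of (14) is the usual curvature term. For asymptotic derivatives the rule takes the following form.

**Corollary 5.1.** *Let $(\bar x,\bar y)$, the maps and $Q_0$ be as in Theorem 5.1. Assume that each $\operatorname{gph}\Phi_i$ is asymptotically derivable, that each $\operatorname{gph}D^2\Phi_i$ is nonempty and convex, and that $N=\widetilde K^2(-D,\bar z,\bar w)\ne\emptyset$. Let $M\ni0$ be a convex cone contained in $K_\sigma(Q_0,\bar x,\bar u)$ for some asymptotic scale $\sigma$. If $m=0$, it is enough that $M\subset\widetilde T^2(Q_0,\bar x,\bar u)$. Then there is $z^*\ne0$ that satisfies (13), is nonpositive on $N$, and fulfils*

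$$\sum_{i=0}^p\langle z_i^*,z_i\rangle\ge0\qquad\text{for all }x\in M,\ z_i\in D^2\Phi_i(x).$$

*Proof.* By (2), the set $\{(x,z)\mid x\in M,\ z_i\in D^2\Phi_i(x)\text{ for all }i\}$ and the closed convex cone $N$ form an admissible pair. The supremum in (14) is finite, hence zero. □

**Remark 5.1.** Suppose that $m=0$ and that (H2) holds for all $x\in U$. Choose $e_i$ with $e_i+B\subset D_i$. The Aubin property and $0\in D^2\Phi_i(0)$ give $\ell\|x\|e_i\in D^2\Phi_i(x)$ for all $x$. Hence

$$\varphi(x)=\inf\Big\{\sum_i\langle z_i^*,z_i\rangle\ \Big|\ z_i\in D^2\Phi_i(x)\Big\}$$

is a continuous sublinear function that is nonnegative on $M$. The sandwich theorem gives $x^*\in M^*$ with $x^*\le\varphi$ on $X$. This is the conclusion of [16, Theorem 5.1], whose proof also uses the convexity of the derivatives, through [16, Lemma 5.1].

Since nonsolid cones are now allowed, we can also remove the Aubin property when $X$ is finite-dimensional.

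**Theorem 5.2.** *Let $\dim X=q<\infty$ and $m<\infty$, and let $(\bar x,\bar y)$ be a local relative minimizer of $(P)$. Assume that $Q_0$ is $\mathrm{LLC}^{q-1}$ at $\bar x$, and that each $\operatorname{gph}\Phi_i$ is closed and $\mathrm{LLC}^{q+m_i-1}$ at $(\bar x,\bar z_i)$. Let $\sigma$ be a scale with $N_\sigma\ne\emptyset$, and let $M\subset K_\sigma(Q_0,\bar x,\bar u)$ and $A_i\subset\operatorname{gph}D_\sigma\Phi_i$ be nonempty convex sets. Then there are $x_i^*\in X^*$ and $z_i^*\in Z_i^*$, not all zero, that satisfy (13) and*

$$\sum_{i=0}^p\big(\langle x_i^*,x_i-x\rangle+\langle z_i^*,z_i\rangle\big)\ge\sup_{d\in N_\sigma}\langle z^*,d\rangle\qquad(x\in M,\ (x_i,z_i)\in A_i). \tag{15}$$

*If some point of $M$ is interior to the projection onto $X$ of every $A_i$, then $z^*\ne0$.*

*Proof.* Define $\hat\Phi_i(x)=\operatorname{gph}\Phi_i-(x,0)\subset X\times Z_i$ and $\hat D_i=\{0\}\times D_i$. The cone $\hat D_i$ has defect $q+m_i$, and $\hat\Phi_i(x)+\hat D_i=\hat\Phi_i(x)$. The set $\hat\Phi_i(x)$ meets $-\hat D_i$ exactly when $\Phi_i(x)$ meets $-D_i$, and the same holds for the relative interiors. Hence $(\bar x,(0,0))$ is a local relative minimizer of the problem with data $Q_0$, $\hat\Phi_i$, $\hat D_i$.

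For this problem take the base points $(0,\bar z_i)$ and the directions $(0,\bar w_i)$. The graphs are closed, (H2) holds with $\ell=1$, and (H3) holds because the values are translates of $\operatorname{gph}\Phi_i$. By Lemma 3.2 with the cone $\{0\}\subset X$, the set $Q_0$ is $\mathrm{LLC}^{k-1}$ at $\bar x$ for every $k$.

Definition 2.1 gives $(x_i-x,z_i)\in D_\sigma\hat\Phi_i(x)$ for $(x_i,z_i)\in A_i$ and $x\in X$. The sets $N_{\sigma,i}$ are replaced by $\{0\}\times N_{\sigma,i}$. Theorem 5.1 therefore yields (13) and (15).

Suppose that $z^*=0$ and that $x\in M$ is interior to all the projections. Then (15) gives $\sum_i\langle x_i^*,h_i\rangle\ge0$ for all small $h_i\in X$. Thus all $x_i^*$ vanish as well, which is impossible. □

Taking $x_i=x$ in (15) gives an inequality of the form (14). Theorem 5.2 permits discontinuous data. For instance, the epigraph of any lower semicontinuous monotone function on $\mathbb R$ satisfies its hypotheses, by Lemma 3.2 applied to a quadrant.

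**Example 5.1.** Let $\phi(a,b)=a^3/(a^2+b^2)$, with $\phi(0,0)=0$. This function is Lipschitz, and $|\phi(a,b)-a|\le|b|/2$. Take $Q_0=X=\mathbb R^2$, $C=\mathbb R_+$, $D_1=\{0\}\subset\mathbb R$ and

$$F(t,y)=\{y-2|t|^{3/2}\},\qquad G_1(t,y)=\{\phi(y-|t|^{3/2},t^3)\}.$$

At the origin both functions have gradient $(0,1)$, so the first-order Lagrange condition holds.

Let $\bar u=(1,0)$ and $\bar w=0$. For $s_n=r_n^{3/2}$ we find

$$D_\sigma\Phi_0(t,y)=[y-2,\infty),\qquad D_\sigma\Phi_1(t,y)=\{y-1\}.$$

Condition (14) requires $z_0^*(y-2)+z_1^*(y-1)\ge0$ for all $y$, with $z_0^*\ge0$. This forces $z^*=0$, so Theorem 5.1 shows that the origin is not a local minimizer.

The results of [16] do not apply here. The cone $D_1$ is not solid, and neither graph is asymptotically derivable, as the scale $s_n=r_n^{5/4}$ shows. The parabolic derivative of $G_1$ is empty. Metric subregularity in the direction $\bar u$ also fails: at $(t,t^{3/2}+a)$, with $t>0$ small and $0<a\ll t^3$, the residual is at most $a^3/t^6$, whereas the distance to $Q_1$ is at least $a/2$.

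## 6 Sharpness of the Assumptions

We now show that the degrees of connectivity and the finiteness of the defect in Theorem 5.1 are optimal for each individual constraint cone.

**Theorem 6.1.** *Let $Y=\mathbb R$, $C=\mathbb R_+$ and $p=1$, and let $D_1\subset Z_1$ be any closed convex cone, of defect $m$. There are problems $(P)$ of the following kinds.*

*(a) If $1\le m<\infty$: one with $Q_0=X=\mathbb R$, in which the values $\Phi_1(x)$, for $x$ near $0$, are $\mathrm{LLC}^{m-2}$ at $0$ with common constants.*

*(b) If $1\le m<\infty$: one with $F$ and $G_1$ linear, in which $Q_0\subset\mathbb R^{m+1}$ is $\mathrm{LLC}^{m-2}$ at $0$.*

*(c) If $m=\infty$ and $Z_1$ is a separable Banach space: one with $F$ and $G_1$ linear and continuous, in which $Q_0=X$ is a Hilbert space.*

*In each of them $(\bar x,\bar y)=(0,0)$ is a global minimizer, $\bar z=0$, and (H2) holds. For suitable directions $\bar u\ne0$ and $\bar w$, the sets $Q_0$ and $\operatorname{gph}\Phi_i$ are closed and asymptotically derivable. For every asymptotic or parabolic scale, $\mathcal M=\mathcal L_\sigma$ and $\mathcal N=N_\sigma$ are nonempty and convex, but only $z^*=0$ satisfies (13) and (14).*

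*Proof.* For $1\le m<\infty$, with $|\cdot|$ the Euclidean norm, let

$$E=\{(t,y)\in\mathbb R\times\mathbb R^m\mid|y|\ge|t|^3\},\qquad E_t=\{y\mid(t,y)\in E\}.$$

We first show that $E$ and the sets $E_t$, $|t|\le1/2$, are $\mathrm{LLC}^{m-2}$ at $0$ with constants $(25,1/2)$.

Let $1\le j\le m-1$ and $\|c\|,\rho\le1/2$, and let $g:\partial\Delta^j\to E\cap B(c,\rho)$ be continuous. Extend $g$ to a continuous map $(t,y)$ from $\Delta^j$ into the convex hull of the image of $g$. The function $\omega=\max\{|t|^3-|y|,0\}$ vanishes on $\partial\Delta^j$. Since $|t|^3-|y|$ is $4$-Lipschitz on the unit ball, $\omega\le8\rho$.

Put $O=\{\theta\mid t(\theta)\ne0\}$ and $S=\{\theta\in O\mid|y(\theta)|\ge|t(\theta)|^3/2\}$. In a separable metric space of dimension at most $m-1$, every continuous map from a closed subset into the sphere $S^{m-1}$ extends to the whole space [12, Theorem VI 4]. Hence $y/|y|$ extends from $S$ to a continuous map $\nu:O\to S^{m-1}$. Define

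$$y'=\max\{|y|,|t|^3\}\,\nu\ \text{ on }O,\qquad y'=y\ \text{ elsewhere}.$$

On $S$ we have $|y'-y|=\omega$, and on $O\setminus S$ we have $|y'-y|\le\frac32|t|^3\le3\omega$. Thus $|y'-y|\le3\omega$ everywhere. It follows that $y'$ is continuous and that $(t,y')$ extends $g$ into $E\cap B(c,25\rho)$. The coordinate $t$ is unchanged, so the same construction works for $E_t$.

For asymptotic and parabolic scales we have $r_n^3/s_n\to0$. Therefore

$$K_\sigma(E,0,(1,0))=\mathbb R^{m+1}. \tag{16}$$

Let $\pi_1:Z_1\to\mathbb R^m$ be a continuous linear surjection with kernel $L_1$.

(a) Put $F(t)=\{-t\}$ and $G_1(t)=\pi_1^{-1}(E_t)$. A linear isomorphism independent of $t$ identifies $\Phi_1(t)=G_1(t)$ with $L_1\times E_t$. This gives the asserted connectivity, closedness and (H2). The only feasible point is $0$.

Take $\bar u=1$ and $\bar w=(-1,0)$. Then $D_\sigma\Phi_0(t)=[-t,\infty)$, $N_\sigma=\mathbb R\times(-D_1)$, and $D_\sigma\Phi_1(t)=Z_1$ by (16). Condition (13) gives $z_0^*=0$, and then (14) gives $z_1^*=0$.

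(b) Let $J$ be a linear right inverse of $\pi_1$, and let $e\in\operatorname{ri}D_1$. Put $Q_0=E$, $F(t,y)=\{-t\}$ and $G_1(t,y)=\{Jy-te\}$. Feasibility forces $y=0$, so the origin is the only feasible point.

Take $\bar u=(1,0)$ and $\bar w=(-1,-e)$. Then $D_\sigma\Phi_i=\Phi_i$ and $N_\sigma=\mathbb R\times L_1$. Condition (13) gives $z_0^*=0$ and $\langle z_1^*,e\rangle=0$, so $z_1^*$ vanishes on $L_1$. By (14) and (16), $z_1^*\circ J=0$ as well. Hence $z^*=0$.

(c) By separability, there is a compact linear operator $J:\ell^2\to Z_1$ with dense range. We claim that $J(\ell^2)+D_1\ne Z_1$. The argument is a conic version of the characterization in [4].

Suppose that equality holds. By Baire's theorem, $B\subset K+D_1$ for some compact set $K$. Hence $B\subset S+\frac12B+D_1$ for some finite set $S$. Iterating this inclusion and using the closedness of $D_1$, we get

$$B\subset2\operatorname{conv}S+D_1.$$

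In particular, $L_1$ has a finite-dimensional algebraic complement $H$. For $v\in S$ choose $d_v\in D_1$ with $2v+d_v\in D_1+H$, and put $e=\sum_{v\in S}d_v$. Then $e+B\subset D_1+H$, and so $e+(B\cap L_1)\subset D_1$. Thus $D_1$ has finite defect, a contradiction.

Choose $z^0\notin J(\ell^2)+D_1$. On $X=\ell^2\times\mathbb R^2$ put

$$F(x,\alpha,\beta)=\{-\alpha\},\qquad G_1(x,\alpha,\beta)=\{Jx-\alpha z^0\}.$$

No feasible point has $\alpha>0$, so the origin is a global minimizer. Take $\bar u=(0,0,1)$ and $\bar w=0$. Then $D_\sigma\Phi_i=\Phi_i$ and $N_\sigma=-D$. Condition (14) gives $z_1^*\circ J=0$, whence $z_1^*=0$ by density, and then $z_0^*=0$. □

**Remark 6.1.** The restriction $m=0$ for the use of the whole cone $\widetilde T^2(Q_0,\bar x,\bar u)$ in Corollary 5.1 cannot be dropped. Let $Q_0\subset\mathbb R\times\mathbb C$ be the graph of the locally Lipschitz function $t\mapsto|t|^{3/2}e^{\mathrm i\log|t|}$, extended by $0$ at $t=0$. By Example 3.1, $Q_0$ is $\mathrm{LLC}^{k-1}$ at $0$ for all $k$. Every phase occurs for arbitrarily small $t>0$, so $\widetilde T^2(Q_0,0,(1,0))=\mathbb R\times\mathbb C$. For $F(t,y)=\{-t\}$, $G_1(t,y)=\{y\}$ and $D_1=\{0\}$, the origin is the only feasible point. Yet for $\bar w=(-1,0)$ and $M=\mathbb R\times\mathbb C$ there is no nonzero multiplier.

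## 7 Concluding Remarks

We have carried out the two extensions proposed in [16], to equality constraints and to nonsolid cones, for cones of finite defect and under closedness and connectivity assumptions. Each dimension of defect costs one degree of linear local connectivity, and Theorem 6.1 shows that this cost cannot be reduced. It also shows that cones of infinite defect, such as the positive cone of $L^2[0,1]$, require hypotheses of another kind.

The proof of Theorem 4.1 uses only that $a_n\to\bar x$, $b_n\to\bar z$, $b_n\in L$ and $s_n\to0$. It therefore applies unchanged to derivatives defined by expansions of higher order. We have not studied sufficient conditions, and we do not claim that the degrees of connectivity in Theorem 5.2 are optimal.
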